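# Break-Away Incentives and the Existence of the Core in Robust Newsvendor Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust newsvendor games of Doan and Nguyen, retailers know only some marginals of their joint demand distribution. A coalition breaks away as soon as it gains under one compatible distribution, and the core is often empty. We determine how far this incentive must be relaxed. To each break-away criterion, modeled as an open monotone cone of acceptable gains, we attach the smallest number of acceptable gains whose sum is nowhere positive. With $N$ retailers and proportional profit shares, a core decision exists for every Fréchet class if this number is at least $N+2$. For $N\ge6$, every finite-scenario criterion with a smaller number fails on some Fréchet class. If a coalition puts weight $\lambda$ on its best-case gain and $1-\lambda$ on its worst-case gain, the exact threshold for $N\geq 6$ is therefore $\lambda=1/(N+1)$. When only individual marginals are known, the threshold is at least a positive constant that depends only on the cost-to-price ratio. A transfer-price contract is stable for every Fréchet class up to $\lambda=1/2$, which is pairwise minimax regret. For $N\ge3$, no allocation rule guarantees more.

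*Key words:* cooperative games; newsvendor games; Fréchet classes; Hurwicz criterion; minimax regret; core

## 1. Introduction

Retailers who pool their inventories must agree on an order and on a division of the profit. If the joint demand distribution is known, they can always reach an agreement that no subgroup wants to leave (Müller et al. [11]). Often, however, they must negotiate before they know how their demands depend on each other.

Doan and Nguyen [7] model this situation with a Fréchet class, the set of joint distributions that have prescribed marginals. They prove that the core exists if the demand distribution of every proper coalition is known. They also prove that it is generally empty if the known marginals form a partition with at least three blocks. Their coalitions are very easily tempted: a gain under one distribution is enough to leave, whatever the losses under the others. They ask how the break-away incentive can be generalized to reduce this conservativeness, and what other allocation rules can achieve.

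We answer both questions with sharp conditions. The relevant feature of a break-away criterion is how many proposals it can accept separately before their total is never positive. How large this number must be depends strongly on the allocation rule.

### 1.1. Contributions and paper outline

Section 2 defines break-away criteria and their *sure-loss number* $\nu$. Our main example is the Hurwicz criterion with optimism $\lambda$, for which $\lambda=1$ gives the incentive in [7]. Demands are nonnegative with finite means throughout.

(1) In Section 3.1, we classify the criteria under which the proportional rule always has a core decision. The condition $\nu\ge N+2$ is sufficient. For $N\ge6$ and finite-scenario criteria, it is also necessary. The Hurwicz threshold is then exactly $1/(N+1)$.

(2) In Section 3.2, we show that the dependence on $N$ disappears when only individual marginals are known. Proportional core decisions exist whenever $\lambda\le\min\{c/p,1-c/p\}^2/60$, where $c$ is the unit cost and $p$ the unit price. No bound independent of $N$ holds for partitions with two blocks.

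(3) In Section 3.3, we show that a transfer-price rule needs only $\nu\ge3$ for finitely supported demands. For general demands it has a core decision whenever $\lambda\le1/2$. For $N\ge3$, this threshold is optimal among all allocation rules.

### 1.2. Related Literature and Modeling Choices

Chen and Zhang [5] construct core allocations of inventory games from dual prices under a known distribution. Anupindi et al. [2] use dual prices to settle transshipments after demand is observed. Our transfer-price rule is of this kind; the new point is how to choose its order under ambiguity. The proportional rule is due to Timmer et al. [18], and a version with monetary exchange to Suijs et al. [17].

Our criteria include those of Hurwicz [9] and Bewley [3], and a pairwise form of Savage's minimax regret [13]. As in [7], staying and leaving are compared under the same distribution. The criterion is thus applied to the *gain* from leaving. Applying it to the two payoffs separately gives a different model, which we do not study.

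The sure-loss number is a quantitative variant of avoiding sure loss (Walley [19]). It is modeled on the number of Nakamura [12] and on the dimension bounds for voting cores of Greenberg [8], Schofield [15] and Strnad [16]. The sufficiency part of Theorem 1 combines their idea with balancedness in the spirit of Scarf [14]. The necessity part is inspired by the universality of three-way transportation polytopes (De Loera and Onn [6]). Theorem 2 uses the exponential-clock form of Kleinberg–Tardos rounding [4, 10] and a variant of the correlation gap [1]. We prove all the statements that we need.

## 2. Framework for Break-Away Incentives

### 2.1. Robust Newsvendor Games

Let $\mathcal N=\{1,\dots,N\}$ with $N\geq2$, and let $0<c<p$. Retailer $i$ has random demand $d_i\ge0$ with finite mean. For a vector $\boldsymbol a$, write $a(\mathcal S)=\sum_{i\in\mathcal S}a_i$.

Subsets $\mathcal N_1,\dots,\mathcal N_R$ cover $\mathcal N$, and the joint demand distribution on each subset is known. The *Fréchet class* $\mathcal P$ consists of all distributions with these marginals. We assume that it is nonempty. Under $P\in\mathcal P$, a coalition $\mathcal S$ that orders $y\ge0$ earns
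$$v_P(y,\mathcal S)=\mathbb E_P\big[p\min\{d(\mathcal S),y\}-cy\big].$$

### 2.2. Profit Allocation Rules

A *decision* of the grand coalition consists of an order $y\ge0$ and expected payoffs $\boldsymbol x^P$, bounded in $P$, such that $x^P(\mathcal N)=v_P(y,\mathcal N)$ for all $P\in\mathcal P$. We consider two rules.

A *proportional decision* $(y,\boldsymbol z)$ has $x_i^P=z_iv_P(y,\mathcal N)$, where $\boldsymbol z$ lies in the unit simplex $\mathcal Z$.

A *transfer-price decision* specifies stakes $y_i\ge0$ with $y(\mathcal N)=y$, and a number $\rho\in[0,p]$. Retailer $i$ pays for $y_i$ units. Once demand is observed, stock is traded internally at the price
$$\pi=p\,\mathbf 1\{d(\mathcal N)>y\}+\rho\,\mathbf 1\{d(\mathcal N)=y\}.$$
Retailer $i$ receives
$$(p-\pi)d_i+(\pi-c)y_i.\tag{1}$$
These amounts add up to the realized profit, and $x_i^P$ is the expectation of (1).

**Remark 1.** Doan and Nguyen [7] admit only grand-coalition orders that are profitable under every $P$, in which case individually rational shares are nonnegative. We keep nonnegative shares but admit every order.

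### 2.3. Break-Away Criteria

**Definition 1.** A *criterion* on a set $\Omega$ of scenarios is a set $\mathcal C$ of bounded real functions on $\Omega$ such that:

(i) $\mathcal C$ is open in the supremum norm and closed under multiplication by positive numbers;

(ii) if $g\in\mathcal C$ and $g'\ge g$, then $g'\in\mathcal C$;

(iii) $1\in\mathcal C$ and $0\notin\mathcal C$.

Its *sure-loss number* $\nu(\mathcal C)$ is the smallest $k$ for which some $g_1,\dots,g_k\in\mathcal C$ satisfy $g_1+\dots+g_k\le0$ on $\Omega$. It is infinite if there is no such $k$.

**Definition 2.** Let $\mathcal C$ be a criterion on $\mathcal P$. A *proposal* is a pair $(\mathcal S,\hat y)$ with $\emptyset\ne\mathcal S\subsetneq\mathcal N$ and $\hat y\ge0$. It *blocks* a decision if its gain
$$g(P)=v_P(\hat y,\mathcal S)-x^P(\mathcal S)$$
belongs to $\mathcal C$. A *core decision* is one that no proposal blocks.

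For $\lambda\in[0,1]$, the *Hurwicz criterion* is $\mathcal C_\lambda=\{g:H_\lambda(g)>0\}$, where
$$H_\lambda(g)=\lambda\sup g+(1-\lambda)\inf g.$$
The criterion $\mathcal C_1$ is the blocking condition in [7, Lemma 3]. The criterion $\mathcal C_0$ requires a guaranteed gain. Under $\mathcal C_{1/2}$, a coalition leaves when its maximum regret from staying, $(\sup g)^+$, exceeds its maximum regret from leaving, $(-\inf g)^+$. Values $\lambda<1/2$ favor the existing agreement.

**Lemma 1.** *Let $k\ge2$. If $\lambda\le1/k$, then $\nu(\mathcal C_\lambda)>k$. If $\lambda>1/k$ and $|\Omega|\ge k$, then $\nu(\mathcal C_\lambda)\le k$.*

The proof is in Appendix A.1. Other criteria arise from a prior on finitely many scenarios. Requiring a positive expected gain gives $\nu=\infty$. Requiring a positive gain with probability greater than $q\in[0,1)$ gives $\nu>1/(1-q)$, by the union bound.

**Remark 2.** For proportional decisions with positive shares, Definition 2 is equivalent to requiring an acceptable gain for every member, under some order and nonnegative shares $\hat{\boldsymbol z}$. In one direction, take $\hat z_i=z_i/z(\mathcal S)$. In the other, some member has $r:=\hat z_iz(\mathcal S)/z_i\le1$. Rescaling her gain and using $v_P(r\hat y,\mathcal S)\ge r\,v_P(\hat y,\mathcal S)$ shows that $(\mathcal S,r\hat y)$ blocks.

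## 3. Existence of Core Decisions

### 3.1. Proportional Rule with General Marginals

We first show that an empty core produces a balanced family of proposals that all block the same decision. Let $Y=p\,\mathbb E[d(\mathcal N)]/c$.

**Lemma 2.** *Let $J\subset\mathbb R_+$ be a compact interval, and suppose that every decision in $J\times\mathcal Z$ is blocked. Then there are $(y,\boldsymbol z)\in J\times\mathcal Z$, finitely many proposals $(\mathcal S_j,\hat y_j)$ that block it, with $\hat y_j\le Y$, and weights $w_j>0$ such that:*

*(a) $\sum_{j:i\in\mathcal S_j}w_j\le1$ for every $i$, with equality if $z_i>0$;*

*(b) $y$ is the point of $J$ nearest to $\sum_jw_j\hat y_j$.*

The proof, in Appendix A.2, is a fixed-point argument. It leads to the following classification.

**Theorem 1.** *Fix $0<c<p$.*

*(a) For every Fréchet class and every criterion on it with $\nu\ge N+2$, there is a proportional core decision.*

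*(b) Let $N\ge6$, and let $\mathcal C$ be any criterion on $\{1,\dots,K\}$ with $\nu(\mathcal C)\le N+1$. There are a cover by three subsets and finitely supported marginals with the following properties. Their Fréchet class is a simplex with vertices $P^1,\dots,P^K$. When gains are judged by applying $\mathcal C$ to $(g(P^1),\dots,g(P^K))$, there is no proportional core decision.*

The proofs are in Appendices A.3 and A.4. The critical value $N+1$ counts one balance equation for each retailer and one for the order. For part (b), we construct marginals that leave exactly one $K$-way choice undetermined. We then make the gains of the coalitions $\mathcal N\setminus\{i\}$ reproduce a prescribed sure loss.

Gains against proportional decisions are affine in $P$, so their extrema over a simplex occur at its vertices. Lemma 1 and Theorem 1, with $K=N+1$, therefore give the exact threshold.

**Corollary 1.** *For $N\ge6$, every robust newsvendor game with $N$ retailers has a proportional core decision under $\mathcal C_\lambda$ if and only if $\lambda\le1/(N+1)$.*

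**Remark 3.** Monetary exchange helps very little. If $\nu(\mathcal C)\le N$, Theorem 1(b) remains true when fixed side payments are added to the proportional shares, as in [17]. See the end of Appendix A.4.

### 3.2. Proportional Rule with Individual Marginals

Corollary 1 suggests that large pools with fixed shares tolerate almost no optimism. This is not so when each retailer knows only her own demand distribution.

**Theorem 2.** *Suppose that the cover consists of the singletons. For every $N$ and all marginals with finite means, there is a proportional core decision under $\mathcal C_\lambda$ whenever*
$$\lambda\le\frac1{60}\min\Big\{\frac cp,\,1-\frac cp\Big\}^2.$$

The proof is in Appendix B.2. The difficulty is that each coalition may hope for a different dependence structure. We merge these structures into one coupling. We then modify that coupling for each coalition, so that its members cannot help each other while outsiders still can. The resulting worst-case losses offset a fixed fraction of all the best-case gains.

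A coalition can also gain by changing its order. We control this gain with the next lemma, proved in Appendix B.1. Write $P^{\rm co}$ and $P^{\rm ind}$ for the comonotone and independent couplings.

**Lemma 3.** *Let $Z_1,\dots,Z_m\ge0$ have fixed marginals with $\mathbb P(Z_i=0)\ge\delta>0$. For $t\ge0$, let $\phi(P)=\mathbb E_P\min\{\sum_iZ_i,t\}$. Every coupling $P$ satisfies*
$$\phi(P)-\phi(P^{\rm co})\le\frac5\delta\big(\phi(P^{\rm ind})-\phi(P^{\rm co})\big).$$

We have not optimized the constant in Theorem 2. The following proposition, proved in Appendix B.3, limits how far the theorem can be extended.

**Proposition 1.** *Under $\mathcal C_\lambda$, there is a game with no proportional core decision in each of the following cases:*

*(a) $N=2m\ge4$, the cover is a partition into two blocks of size $m$, and $\lambda>2/N$;*

*(b) $N=4$, the cover consists of the singletons, $c=p/2$, and $\lambda>2/5$.*

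Thus, additional joint information can lower the optimism that fixed shares are guaranteed to tolerate. Moreover, fixed shares can fail under minimax regret even with individual marginals.

### 3.3. Transfer-Price Rule

Transfer prices remove both limitations.

**Theorem 3.** *Fix $0<c<p$.*

*(a) For every Fréchet class with finitely supported marginals and every criterion with $\nu\ge3$, there is a transfer-price core decision. Under $\mathcal C_\lambda$ with $\lambda\le1/2$, finite means suffice. In both cases, the order can be split into stakes arbitrarily.*

*(b) For every $N\ge3$, there is a game with individual marginals in which, for every $\lambda>1/2$, all decisions are blocked under $\mathcal C_\lambda$, whatever the allocation rule.*

The proof is in Appendix C. The key observation is that the gain of every proposal is bounded above by a multiple of the single function $P\mapsto\mathbb E_P\pi-c$.

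**Remark 4.** For $\lambda\le1/2$, the proof shows that it is enough to choose $(y,\rho)$ with
$$\frac12\Big(\sup_{P\in\mathcal P}\mathbb E_P\pi+\inf_{P\in\mathcal P}\mathbb E_P\pi\Big)=c.\tag{2}$$
Apart from ties, this is the classical newsvendor condition, applied to the midpoint of the largest and smallest stock-out probabilities. No coalition has to be examined.

## 4. Conclusion

For $N\ge6$, the sure-loss number determines exactly which finite-scenario break-away criteria guarantee a proportional core. Over all Fréchet classes, proportional shares then tolerate optimism exactly $1/(N+1)$. Transfer prices tolerate $1/2$, and no rule tolerates more. In particular, retailers who compare staying and leaving by minimax regret can always be kept together, however little they know about dependence.

With individual marginals, the proportional threshold does not vanish as the pool grows. Its exact value, and whether it depends on $c/p$, remain open. So do the exact thresholds for general covers with $3\le N\le5$.

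## Appendix A: Proofs for General Marginals

Criteria are invariant under scaling. In all appendices we therefore set $p=1$ and $\alpha=1-c$, so that
$$v_P(y,\mathcal S)=\alpha y-\mathbb E_P(y-d(\mathcal S))^+.$$

### A.1. Proof of Lemma 1

*Proof.* Suppose that $g_1+\dots+g_m\le0$ with $m\le k$. Then $\sup g_j+\sum_{l\ne j}\inf g_l\le0$ for each $j$. Summing over $j$ gives $\sum_jH_{1/m}(g_j)\le0$. Since $H_\lambda$ is nondecreasing in $\lambda$, not all $g_j$ belong to $\mathcal C_\lambda$ when $\lambda\le1/k$.

For the second claim, choose distinct scenarios $\omega_1,\dots,\omega_k$ and put $g_j=\mathbf 1_{\{\omega_j\}}-1/k$. Their sum is nonpositive, and $H_\lambda(g_j)=\lambda-1/k$. $\square$

### A.2. Proof of Lemma 2

*Proof.* An order above $Y$ earns less than the order $0$ under every $P$, so only proposals with $\hat y\le Y$ are needed.

The gain of a fixed proposal is continuous in $(y,\boldsymbol z)$ in the supremum norm. Hence the decisions that it blocks form an open set. Choose a finite subcover of $J\times\mathcal Z$ and a continuous partition of unity $(\varphi_j)$ such that $\varphi_j>0$ only where proposal $j$ blocks. Put
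$$F_i=\sum_{j:i\in\mathcal S_j}\varphi_j,\qquad w_j=\frac{\varphi_j}{\max_iF_i}.$$
The denominator is at least $1/N$. With $\Pi$ denoting Euclidean projection, the map
$$(y,\boldsymbol z)\mapsto\Big(\Pi_J\big(\textstyle\sum_jw_j\hat y_j\big),\ \Pi_{\mathcal Z}(\boldsymbol z+\boldsymbol F)\Big)$$
is continuous. By Brouwer's theorem it has a fixed point, at which (b) holds. At this point $(\boldsymbol z'-\boldsymbol z)\cdot\boldsymbol F\le0$ for all $\boldsymbol z'\in\mathcal Z$. Thus $z_i>0$ only if $F_i$ is maximal, which gives (a). Discard the proposals of weight zero. $\square$

### A.3. Proof of Theorem 1(a)

*Proof.* Suppose that there is no proportional core decision, and apply Lemma 2 with $J=[0,NY]$. Part (a) gives $\sum_jw_j\le N$ and $\sum_jw_jz(\mathcal S_j)=1$. Part (b) then gives $\sum_jw_j\hat y_j=y$.

By Carathéodory's theorem for cones, we can change the weights so that at most $N+1$ are positive, while preserving $\sum_jw_j(\mathbf 1_{\mathcal S_j},\hat y_j)\in\mathbb R^{N+1}$. Since demands are nonnegative,
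$$\sum_jw_j\min\{d(\mathcal S_j),\hat y_j\}\le\min\{d(\mathcal N),y\}.$$
The gains $g_j$ of the proposals therefore satisfy, for every $P$,
$$\sum_jw_jg_j(P)=\sum_jw_jv_P(\hat y_j,\mathcal S_j)-v_P(y,\mathcal N)\le0.$$
Each $w_jg_j$ with $w_j>0$ belongs to the criterion. Hence $\nu\le N+1$. $\square$

### A.4. Proof of Theorem 1(b)

*Proof.* There are integer-valued $g_1,\dots,g_{N+1}\in\mathcal C$ with sum zero. To obtain them, start from $\nu(\mathcal C)$ functions with nonpositive sum, and split functions into halves until there are $N+1$. By openness, we may lower them slightly to rational values. Clear denominators and then raise $g_1$.

Define
$$e_i=g_i\ \ (i<N),\qquad e_N=g_N+g_{N+1},\qquad m=g_N-g_{N+1}.$$
Then $\sum_ie_i=0$. Let $n$ be a large integer, $n_k=n-m(k)$, and $\kappa=\min\{c,\alpha\}/(5K)$. Constants in $O(\cdot)$ depend neither on $n$ nor on the decision.

*Step 1: A Fréchet class that is a simplex.* Split $\mathcal N$ into three groups, each with at least two members. The cover consists of the three unions of two groups. Each group has a random *label* that determines its demands.

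For each $k\le K$, take a cycle $\Gamma_k$ with vertices $0,1,\dots,4n_k+1$. Glue the cycles along the path formed by the last vertex, vertex $0$ and vertex $1$. All other vertices and edges are *private*. Each $\Gamma_k$ has two perfect matchings. Let $M_k$ be the one containing the shared edge $\{0,1\}$, and let $M_k'$ be the one containing the other shared edge.

The label of group 1 is an even vertex, that of group 2 is an odd vertex, and that of group 3 is a *level* in $\{0,\dots,K\}$. The distribution $P^k$ gives mass $\kappa/n$ to each of the following pairs of an edge and a level:

- the edges of $M_k$, at level $k$;
- the edges of $M_l'$, at level $l$, for every $l\notin\{0,k\}$;
- all private edges not yet used, at level $0$.

Their total mass tends to $4K\kappa$, so it is below $c$ for large $n$. Add two further atoms, each with new labels in all three groups. The first has mass $\alpha-\kappa$, and the second has the remaining mass.

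The distributions $P^k$ have the same marginals on pairs of groups. In units of $\kappa/n$, every private edge has mass $1$, and the two shared edges have masses $1$ and $K-1$. Every vertex of $\Gamma_l$ has mass $1$ at level $l$. The vertex masses at level $0$ follow by subtraction.

Conversely, let $P$ have these marginals. The two extra atoms are then fixed. Level $l\geq 1$ uses only edges of $\Gamma_l$ and gives mass $1$ to each of its vertices. It therefore equals $\theta_lM_l+(1-\theta_l)M_l'$ for some $\theta_l\in[0,1]$. The masses of the shared edges imply
$$\sum_l\theta_l\le1,\qquad\sum_l(1-\theta_l)\le K-1.$$
Thus $\sum_l\theta_l=1$. Level $0$ is determined by subtraction, so $P=\sum_l\theta_lP^l$, with unique coefficients.

*Step 2: Demands and profits.* Call level $k\geq 1$, and the vertices of $\Gamma_k$ congruent to $2$ or $3$ modulo $4$, *low labels of type $k$*. These vertices are private. Retailer $i$ has demand:

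- $n-e_i(k)$ if her group has a low label of type $k$;
- $n$ at the first extra atom, and $2n$ at the second;
- $2Nn$ otherwise.

To make labels recoverable from demands, perturb the demands by at most $1/n$ so that distinct labels of a group give distinct vectors. Step 1 then describes the Fréchet class of the demands. The perturbation changes all profits by $O(1/n)$, which we include in the errors below.

Exactly $n_k$ edges of $M_k$, and no edge of $M_k'$, have two low endpoints. Under $P^k$, all three labels are therefore low with probability $\kappa n_k/n$, and they then have type $k$. Together with the first extra atom, these outcomes have total demand $Nn$ and probability $\alpha-b(k)$, where
$$b=\kappa m/n.$$
In every other outcome, $d(\mathcal N)\ge2Nn$ and $d(\mathcal N\setminus\{i\})\ge2(N-1)n$ for all $i$. This is where we use that each group has two members.

Under every $P^k$, the profit of the grand coalition increases in $y$ below $Nn$. It decreases above $2Nn$, since $\mathbb P(d(\mathcal N)>2Nn)<c$. Given $y$, let $\eta$ be the projection of $y-Nn$ onto $[0,Nn]$. Then
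$$v_{P^k}(y,\mathcal N)\le\alpha Nn+\eta\,b(k)+O(1/n).\tag{3}$$

Let $E=\max_{i,k}|e_i(k)|$. For $\eta'\in[0,(N-1)n]$, the coalition $\mathcal N\setminus\{i\}$ can order $(N-1)n+\max\{\eta',E\}$. Its demand when all labels are low is $(N-1)n+e_i(k)$. Its profit under $P^k$ is therefore
$$\alpha(N-1)n+\eta'b(k)+\kappa e_i(k)+O(1/n).\tag{4}$$

*Step 3: Every decision is blocked.* Suppose that no single retailer blocks $(y,\boldsymbol z)$. Each retailer can earn $\alpha n-O(1)$ with certainty, while the right side of (3) is $\alpha Nn+O(1)$. Thus $z_i\ge1/N-O(1/n)$ for every $i$, and consequently $z_i=1/N+O(1/n)$.

Put $\eta_0=(N-1)\eta/N$. By (3) and (4), the coalition $\mathcal N\setminus\{i\}$ can gain at least
$$\alpha n(Nz_i-1)+\kappa e_i+(\eta'-\eta_0)b-O(1/n).$$
Choose $i$ with $z_i\ge1/N$.

If $i<N$, take $\eta'=\eta_0$. The gain is at least $\kappa g_i-O(1/n)$.

If $i=N$, one of $\eta_0+n$ and $\eta_0-n$ lies in $[0,(N-1)n]$. Take it as $\eta'$. The gain is at least $2\kappa g_N-O(1/n)$ or $2\kappa g_{N+1}-O(1/n)$, respectively.

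For large $n$, these gains belong to $\mathcal C$ by openness and monotonicity. $\square$

For Remark 3, note that $\nu(\mathcal C)\le N$ lets us choose $g_N=g_{N+1}$, so that $b=0$. With side payments, (3) then bounds the payoffs by $\bar x_i+O(1/n)$, for constants $\bar x_i$ with sum $\alpha Nn$. Choose $i$ with $\bar x_i\ge\alpha n$. By (4), $\mathcal N\setminus\{i\}$ gains at least $\kappa e_i-O(1/n)$ and blocks.

## Appendix B: Proofs for Individual Marginals

### B.1. Proof of Lemma 3

*Proof.* The case $t=0$ is trivial. Otherwise scale to $t=1$ and truncate each $Z_i$ at $1$, which does not change $\phi$.

The support of the comonotone coupling lies on a continuous nondecreasing curve from the origin to infinity. Let $\boldsymbol r$ be the point of this curve with $\sum_ir_i=1$, and assume that $r_1$ is its largest coordinate. Put
$$A_i=(Z_i-r_i)^+,\qquad B_i=(r_i-Z_i)^+,$$
and let $A=\sum_iA_i$, $B=\sum_iB_i\le1$ and $A'=A-A_1$.

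We have $\min\{\sum_iZ_i,1\}=1-B+\min\{A,B\}$, and the last term vanishes under $P^{\rm co}$. Hence
$$\phi(P)-\phi(P^{\rm co})=\mathbb E_P\min\{A,B\}\le\mathbb EA_1+\min\{\mathbb EA',1\}.\tag{5}$$

Now take the $Z_i$ independent and let $G=\mathbb E\min\{A,B\}$. Note that $\mathbb EB_k\ge\delta r_k$.

If $r_1=1$, then $A_1=0$. Otherwise $A_1$ and $B-B_1$ are independent and lie in $[0,1-r_1]$, so
$$G\ge\frac{\mathbb E[A_1(B-B_1)]}{1-r_1}\ge\delta\,\mathbb EA_1.$$

Next, let $A'_{-k}=\sum_{i\ne1,k}A_i$. Since $r_k\le1/2$ for $k\ge2$, we have $\sum_kr_kA'_{-k}\ge A'/2$. When $A'>0$, we also have $\min\{A'_{-k},1\}\ge(A'_{-k}/A')\min\{A',1\}$. Using $\min\{A,B\}\ge B\min\{A',1\}$ and independence, we get
$$G\ge\sum_k\mathbb EB_k\;\mathbb E\min\{A'_{-k},1\}\ge\frac\delta2\,\mathbb E\min\{A',1\}.$$
Finally, $\min\{A',1\}\ge1-\prod_{i\ge2}(1-A_i)$ gives
$$\mathbb E\min\{A',1\}\ge1-e^{-\mathbb EA'}\ge\tfrac12\min\{\mathbb EA',1\}.$$
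The right side of (5) is thus at most $G/\delta+4G/\delta$. $\square$

### B.2. Proof of Theorem 2

*Proof.* Let $\delta=\min\{c,1-c\}/2\le1/4$, so that $\lambda\le\delta^2/15$. Write $d_i=q_i(U_i)$, with $q_i$ nonincreasing and $U_i$ uniform on $(0,1)$. The Fréchet class is generated by all couplings of the $U_i$. Put $q=\sum_iq_i$.

Suppose that there is no proportional core decision. Apply Lemma 2 with $J=[q(c+\delta),q(c-\delta)]$. Wherever the inequality in part (a) is strict, $z_i=0$, and we add the proposal $(\{i\},0)$ with the missing weight. Its gain is zero. Writing $s_j=z(\mathcal S_j)$, we now have
$$\sum_{j:i\in\mathcal S_j}w_j=1\ \text{ for all }i,\qquad\sum_jw_js_j=1,\qquad\sum_jw_jH_\lambda(g_j)>0.\tag{6}$$
We will contradict the last inequality.

*Step 1: Normalization.* Let $\tau=\sum_jw_j\hat y_j-y$. Choose $u\in[c-\delta,c+\delta]$ and $y_i\in[q_i(u+),q_i(u-)]$ with $\sum_iy_i=y$. By Lemma 2(b), we can take $u=c-\delta$ if $\tau>0$, and $u=c+\delta$ if $\tau<0$. Then
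$$(u-c)\tau=-\delta|\tau|,\qquad\min\{u,1-u\}\ge\delta.$$

Let $a_i=(d_i-y_i)^+$ and $b_i=(y_i-d_i)^+$. Thus $b_i=0$ if $U_i<u$, and $a_i=0$ if $U_i>u$. Put $t_j=\hat y_j-y(\mathcal S_j)$, so that $\sum_jw_jt_j=\tau$. Define
$$\beta_j(P)=\mathbb E_P\min\{a(\mathcal S_j),b(\mathcal S_j)+t_j\}-ut_j,\qquad\beta(P)=\mathbb E_P\min\{a(\mathcal N),b(\mathcal N)\},$$
and $h_j=\beta_j-s_j\beta$. With $o_i=\alpha y_i-\mathbb Eb_i$, which does not depend on $P$,
$$v_P(\hat y_j,\mathcal S_j)=o(\mathcal S_j)+(u-c)t_j+\beta_j(P),\qquad v_P(y,\mathcal N)=o(\mathcal N)+\beta(P).$$

Set $I_j=-\inf h_j$, $I=\sum_jw_jI_j$ and $M=\sum_jw_j\sup h_j$. By the equalities in (6),
$$\sum_jw_jH_\lambda(g_j)=\lambda M-(1-\lambda)I-\delta|\tau|.\tag{7}$$

If the events $\{U_i<u\}$ coincide for all $i\in\mathcal S_j$, then $\beta_j\le0$. Indeed, the minimum defining $\beta_j$ is at most $t_j$ on this event and at most $0$ off it. In particular, $\beta(P^{\rm co})=0$ and
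$$-I_j\le\beta_j(P^{\rm co})\le0.\tag{8}$$

Finally, put $r_j=w_j(1-s_j)$. By (6),
$$\omega_i:=\sum_{j:i\in\mathcal S_j}r_j=\sum_{j:i\notin\mathcal S_j}w_js_j.$$

*Step 2: Transshipments are bounded by worst-case losses.* A *flow* under a coupling $P$ is a family of random variables $f_{ik}\ge0$ with $\sum_kf_{ik}\le a_i$ and $\sum_if_{ik}\le b_k$. It may depend on additional randomness. We claim that every flow satisfies
$$\mathbb E\sum_{i,k}(\omega_i+\omega_k)f_{ik}\le I/\delta.\tag{9}$$

Fix $j$. Draw $\boldsymbol U$ according to $P$, and toss an independent coin with heads probability $u$. On heads, each $i\in\mathcal S_j$ with $U_i>u$ redraws $U_i$ uniformly from $(0,u)$. On tails, each $i\in\mathcal S_j$ with $U_i<u$ redraws it uniformly from $(u,1)$.

The result is a coupling $Q$ with the correct marginals, and $\beta_j(Q)\le0$. On heads no $a_i$ decreases, on tails no $b_i$ decreases, and retailers outside $\mathcal S_j$ are unchanged. Hence
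$$\beta(Q)\ge u\,\mathbb E_P\min\{a(\mathcal N),b(\mathcal N\setminus\mathcal S_j)\}+(1-u)\,\mathbb E_P\min\{a(\mathcal N\setminus\mathcal S_j),b(\mathcal N)\}.$$
Since $I_j\ge s_j\beta(Q)$, it follows that
$$I_j\ge\delta s_j\,\mathbb E\sum_{i,k}f_{ik}\big(\mathbf 1\{k\notin\mathcal S_j\}+\mathbf 1\{i\notin\mathcal S_j\}\big).$$
Multiplying by $w_j$ and summing proves (9).

*Step 3: Merging the couplings favored by different proposals.* We show that
$$\sum_jr_j\sup_P\mathbb E_P\min\{a(\mathcal S_j),b(\mathcal S_j)\}\le I/\delta.\tag{10}$$

For each $j$ with $r_j>0$, choose any coupling $P_j$ and draw an independent sample $\boldsymbol U^j$ from it. For this sample, take a flow $f^j$ within $\mathcal S_j$ of total size $\min\{a(\mathcal S_j),b(\mathcal S_j)\}$. Give proposal $j$ an independent exponential clock of rate $r_j$.

Retailer $i$ copies $U_i^j$ from the earliest proposal that contains her. If there is none, she draws independently. This preserves her marginal. Set $f_{ik}=f^j_{ik}$ if $i$ and $k$ both copy from the same $j$, and $f_{ik}=0$ otherwise. This is a flow.

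For $i,k\in\mathcal S_j$, the probability that both copy from $j$ is at least $r_j/(\omega_i+\omega_k)$. The left side of (9) is therefore at least $\sum_jr_j\mathbb E_{P_j}\min\{a(\mathcal S_j),b(\mathcal S_j)\}$. Taking suprema proves (10).

*Step 4: Bounds from a single coupling.* Let $\sigma=\mathbf 1\{a(\mathcal N)\ge b(\mathcal N)\}$. For any $P$, define
$$\xi_i=\mathbb E_P[(1-\sigma)a_i+\sigma b_i]\geq 0,\qquad\mu(P)=\mathbb E_P\sigma-u.$$
Then
$$\beta(P)=\xi(\mathcal N),\qquad\beta_j(P)\le\xi(\mathcal S_j)+t_j\mu(P).\tag{11}$$
Apply (9) to the flow $f_{ik}=a_ib_k/\max\{a(\mathcal N),b(\mathcal N)\}$, with $0/0=0$. This gives
$$\sum_jr_j\xi(\mathcal S_j)=\sum_i\omega_i\xi_i\le I/\delta.$$
By (11), $-I_j\le h_j(P)\le(1-s_j)\xi(\mathcal S_j)+t_j\mu(P)$. Summing over those $j$ with $t_j\mu(P)<0$ gives
$$\sum_jw_j\big(-t_j\mu(P)\big)^+\le I+I/\delta.$$
Since $\sum_jw_jt_j=\tau$ and $|\mu(P)|\le1$, we conclude that, for every $P$,
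$$\sum_jw_j\big(t_j\mu(P)\big)^+\le\Lambda:=I+I/\delta+|\tau|.\tag{12}$$

There are two consequences. First, (11) and (12) give, for every $P$,
$$\sum_jr_j\beta_j(P)^+\le I/\delta+\Lambda.\tag{13}$$
Second, (11) gives $\beta_j-\beta\le t_j\mu$. Let $\mu(P)$ approach its supremum in (12) for the terms with $t_j>0$, and its infimum for those with $t_j<0$. We obtain
$$\sum_jw_js_j\sup(\beta_j-\beta)\le2\Lambda.\tag{14}$$

*Step 5: Gains from changing the order.* Define
$$\gamma_j(P)=\begin{cases}\mathbb E_P\min\{a(\mathcal S_j),t_j\}-ut_j,&t_j\ge0,\\ \mathbb E_P\min\{b(\mathcal S_j),|t_j|\}-(1-u)|t_j|,&t_j<0.\end{cases}$$
For $t_j<0$, note that $\beta_j(P)=\mathbb E_P\min\{a(\mathcal S_j)+|t_j|,b(\mathcal S_j)\}-(1-u)|t_j|$. In both cases,
$$\gamma_j(P)\le\beta_j(P)\le\gamma_j(P)+\mathbb E_P\min\{a(\mathcal S_j),b(\mathcal S_j)\}.\tag{15}$$
In particular, $\gamma_j(P^{\rm co})=\beta_j(P^{\rm co})$. Each $a_i$ and each $b_i$ vanishes with probability at least $\delta$. Lemma 3 and (8) therefore yield
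$$\sup\gamma_j\le\frac5\delta\big(\beta_j(P^{\rm ind})^++I_j\big).$$
By (13) and $r_j\le w_j$,
$$\sum_jr_j\sup\gamma_j\le\frac5\delta\,(I/\delta+\Lambda+I)\le\frac{10}\delta\Lambda.\tag{16}$$

*Step 6: Conclusion.* Write $h_j=(1-s_j)\beta_j+s_j(\beta_j-\beta)$. Combining (10), (14), (15) and (16), and using $\delta\le1/4$, gives
$$M\le\Big(3+\frac{10}\delta\Big)\Lambda\le\frac{14}{\delta^2}\,(I+\delta|\tau|).$$
Since $\lambda\le\delta^2/15\le1/15$,
$$\lambda M\le\tfrac{14}{15}(I+\delta|\tau|)\le(1-\lambda)I+\delta|\tau|.$$
Thus (7) is nonpositive, which contradicts (6). $\square$

### B.3. Proof of Proposition 1

*Proof.* (a) Fix $0<\varepsilon<\min\{c,\alpha\}/(m+1)$. In the block $\{1,\dots,m\}$, scenario $k\le m$ has probability $\varepsilon$. It gives demand $2$ to retailer $k$ and demand $1$ to the others. With the remaining probability, all demands in this block are $1$. In the second block, all demands are $0$ with probability $\varepsilon$, and otherwise all are $1$.

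Let $\varepsilon_k(P)$ be the probability that scenario $k$ occurs together with zero demand in the second block. It ranges over $[0,\varepsilon]$, and $\sum_k\varepsilon_k(P)\le\varepsilon$.

The order $2m$ is optimal for the grand coalition under every $P$. Hence
$$v_P(y,\mathcal N)\le m(2\alpha-\varepsilon)+\varepsilon.$$
The pair $\{k,m+k\}$ earns $2\alpha-\varepsilon+\varepsilon_k(P)$ by ordering $2$. One of these $m$ pairs has share at most $1/m$. Its gain is at least $\varepsilon_k(P)-\varepsilon/m$, whose Hurwicz value is $\varepsilon(\lambda-1/m)>0$.

(b) Retailers 1, 2 and 3 have demand $0$ or $1$ with equal probability. Retailer 4 has constant demand $L$. Since $c=1/2$,
$$v_P(y,\mathcal S)=\tfrac12\big(\mathbb E\,d(\mathcal S)-\mathbb E_P|d(\mathcal S)-y|\big).$$
The sum $d_1+d_2+d_3$ is integer-valued with mean $3/2$. Its expected distance from any constant is therefore at least $1/2$, and under $P^{\rm co}$ it is at least $3/2$. For every $y$, it follows that
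$$\sup_Pv_P(y,\mathcal N)\le(L+1)/2,\qquad\inf_Pv_P(y,\mathcal N)\le L/2.$$

Retailer 4 earns $L/2$ alone. She blocks unless $z_4\ge L/(L+1-\lambda)$, so a core decision has $1-z_4\le(1-\lambda)/L$.

A pair of the other retailers earns between $0$ and $1/2$ by ordering $1$, and both values occur. It blocks unless its share is at least $\lambda/(L+1)$. Summing over the three pairs gives $2(1-z_4)\ge3\lambda/(L+1)$. The two bounds are incompatible when $\lambda>2/5$ and $L$ is large. $\square$

## Appendix C: Proofs for the Transfer-Price Rule

### C.1. Proof of Theorem 3(a)

*Proof.* Since $0\le\pi\le1$, we have $\min\{d(\mathcal S),\hat y\}\le(1-\pi)d(\mathcal S)+\pi\hat y$. By (1), the gain of every proposal satisfies
$$g(P)\le\big(\hat y-y(\mathcal S)\big)f_{y,\rho}(P),\qquad\text{where }f_{y,\rho}(P)=\mathbb E_P\pi-c.$$
It is thus enough to find $(y,\rho)$ such that neither $f_{y,\rho}$ nor $-f_{y,\rho}$ belongs to the criterion. The stakes play no role in this condition.

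Suppose first that the possible values of $d(\mathcal N)$ are $D_1<\dots<D_m$. For $l=1,\dots,m$ in turn, set $y=D_l$ and lower $\rho$ from $1$ to $0$. Since $f_{D_l,0}=f_{D_{l+1},1}$, this traces a path that is continuous in the supremum norm. It runs from the constant $1-c$ to the constant $-c$.

Along the path, the conditions $f\in\mathcal C$ and $-f\in\mathcal C$ define nonempty open sets. These sets are disjoint because $\nu\ge3$. By connectedness, some point of the path lies in neither.

Now allow general demands with finite means. Since $\mathcal C_\lambda\subseteq\mathcal C_{1/2}$ and $H_{1/2}(-f)=-H_{1/2}(f)$, it suffices to find a zero of $\psi(y,\rho)=H_{1/2}(f_{y,\rho})$. This is equation (2). Let
$$y^*=\sup\{y\ge0:\psi(y,1)\ge0\}.$$
The set contains $0$ and is bounded by Markov's inequality.

The class $\mathcal P$ is weakly compact. As $y\uparrow y^*$, the upper semicontinuous functions $P\mapsto P(d(\mathcal N)\ge y)$ decrease to $P(d(\mathcal N)\ge y^*)$. Their infima converge by monotonicity, and their suprema converge by compactness. Hence $\psi(y^*,1)\ge0$.

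As $y\downarrow y^*$, the lower semicontinuous functions $P\mapsto P(d(\mathcal N)>y)$ increase to $P(d(\mathcal N)>y^*)$. Their extrema converge for the same reasons. Since $\psi(y,0)\le\psi(y,1)<0$ for $y>y^*$, we get $\psi(y^*,0)\le0$. Continuity in $\rho$ gives the required zero. $\square$

### C.2. Proof of Theorem 3(b)

*Proof.* Retailers 1 and 2 each have demand $0$ with probability $q$, and demand $1$ otherwise. The retailers in $\mathcal T=\{3,\dots,N\}$ have constant demand $1$.

The probability $P(d_1=d_2=0)$ ranges over $[(2q-1)^+,q]$. Choose $q\in(0,1)$ so that this interval has midpoint $\alpha$. Then $q>\alpha$, and $b(P)=\alpha-P(d_1=d_2=0)$ satisfies $\sup b=-\inf b>0$. For $\eta'\in[0,1]$, we have $v_P(\eta',\{1,2\})=\eta'b(P)$.

Consider any decision with order $y$, and let $\eta$ be the projection of $y-(N-2)$ onto $[0,1]$. Under every $P$, the total profit increases below $N-2$ and decreases above $N-1$. Thus
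$$v_P(y,\mathcal N)\le\alpha(N-2)+\eta\,b(P).$$
Let $g$ be the gain of $\mathcal T$ from ordering $N-2$. The gain of $\{1,2\}$ from ordering $\eta'$ is then at least $(\eta'-\eta)b-g$.

Suppose that the decision is in the core. Then $H_\lambda(g)\le0$, and the choice $\eta'=\eta$ gives $H_\lambda(-g)\le0$. These two values add up to $(2\lambda-1)(\sup g-\inf g)$. Hence $g$ is constant, and so $g=0$. For any $\eta'\ne\eta$ in $[0,1]$, the gain of $\{1,2\}$ now has Hurwicz value at least
$$(2\lambda-1)\,|\eta'-\eta|\,\sup b>0.$$
This coalition blocks, a contradiction. $\square$
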